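# A short proof of the progress rate law for multi-recombination evolution strategies on the noisy sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progress rate laws describe how the performance of an evolution strategy depends on dimension, noise, mutation strength and population size. For the $(\mu/\mu_I,\lambda)$-ES with isotropic normal mutations on the sphere with normal fitness noise, a dimension dependent law was found by Arnold and Beyer. Their derivation uses a theorem on noisy order statistics, three simplifying assumptions and a linearization.

This paper proves the law without these ingredients. Integration by parts shows that the expected step of a single offspring towards the optimum, given its perceived fitness, is nearly linear in that fitness. The central limit theorem and second moment estimates do the rest. In every dimension $N\ge2$, the law is shown to hold up to an additive error of $13\lambda/(\mu\sqrt N)$ in the progress coefficient and a relative error of $13\lambda/(\mu N)$ in the loss term. For bounded $\lambda/\mu$, both errors tend to zero uniformly in mutation strength, noise strength and population size.

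*Keywords:* Evolution strategies; Noise; Progress rate; Gaussian integration by parts

## 1. Introduction

Evolution strategies (ES) optimize by sampling candidate solutions, ranking them and recombining the best. They are often applied to objective functions that can only be measured with error, and the user must then decide how large the mutations and the population should be. Progress rate theory addresses this question by computing the expected improvement in one generation on simple functions, most commonly the sphere.

For the $(\mu/\mu_I,\lambda)$-ES on the noise-free sphere, a dimension dependent progress rate law is due to Beyer [6,7]. Arnold and Beyer included noise, first in the limit of infinite dimension [3] and then for large but finite dimension [4]; see also Arnold [2]. The main result of [4] is its Eq. (11), which is presented there as an asymptotically exact approximation. The noise-free case remains in use, for example in the study of large populations by Omeradzic and Beyer [13].

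The derivation in [4] drops a quadratic term from the fitness and treats a chi-squared variable as normal. It then applies a theorem on noisy order statistics from [3] twice, replaces the random step by its expected components, and linearizes a square root. The combined error is assessed by simulation. Rigorous analyses exist for related noise-free questions. Jebalia and Auger [11] prove log-linear convergence of a scale-invariant strategy. Akimoto, Auger and Hansen [1] obtain finite-dimensional error bounds for the quality gain of weighted recombination on convex quadratic functions, using Lipschitz estimates for binomial and trinomial rank probabilities. Neither work treats the law of [4], and we know of no earlier proof of it with an error bound.

The proof below moves the main computation from the ranked population to a single offspring. Two exact identities tie the lateral length of its mutation and the error in its evaluation to its step towards the optimum. They leave one unknown number, and they express that number through the mean perceived fitness of the selected offspring, to which the central limit theorem applies directly. No densities of noisy order statistics or rank probabilities occur.

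The tools are classical. Conditioning on the variable used for ranking is the standard method for concomitants of order statistics; see Bhattacharya [8] and David and Nagaraja [9]. Gaussian integration by parts is used as in Stein [15]. The only result quoted without proof is a quantitative central limit theorem for sums of independent variables.

Section 2 fixes the setting, and Section 3 proves the law. Section 4 relates the error bound to the claim made in [4] and derives consequences for convergence and efficiency. Section 5 summarizes.

## 2. Strategy, fitness environment, and performance measure

Sections 2.1 and 2.2 describe one generation of the strategy. Section 2.3 defines the quantities that appear in the law. The setting is that of [4].

### 2.1. The strategy

Let $N\ge2$ and $1\le\mu<\lambda$, and put $\kappa=\lambda/\mu$. The $(\mu/\mu_I,\lambda)$-ES creates $\lambda$ offspring by adding independent normal vectors with mean zero and covariance $\sigma^2I$, $\sigma>0$, to the current centroid in $\mathbb R^N$. The new centroid is the average of the $\mu$ offspring with the smallest perceived function values.

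If $\xi$ is a quantity attached to each offspring, then $\langle\xi\rangle$ denotes its average over the selected offspring. Thus $\mathrm E\xi$ is a mean before selection, and $\mathrm E\langle\xi\rangle$ is a mean after selection.

### 2.2. The noisy sphere

The objective function is $f(\mathbf x)=\|\mathbf x-\hat{\mathbf x}\|^2$. Each evaluation is perturbed by an independent normal error with mean zero and standard deviation $\sigma_\varepsilon\ge0$. With $R>0$ the distance from the current centroid to $\hat{\mathbf x}$, let

$$\sigma^*=\frac{\sigma N}{R},\qquad \sigma_\varepsilon^*=\frac{\sigma_\varepsilon N}{2R^2},\qquad \vartheta=\frac{\sigma^*_\varepsilon}{\sigma^*},\qquad s=\frac{\sigma}{R}=\frac{\sigma^*}{N}.$$

### 2.3. Measuring progress

Write $rR$ for the distance from the new centroid to $\hat{\mathbf x}$. The normalized progress rate is

$$\varphi^*=N(1-\mathrm Er).$$

The progress coefficient $c=c_{\mu/\mu,\lambda}$ is the expected average of the $\mu$ largest of $\lambda$ independent standard normal variables.

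This is the coefficient used in [4]. Indeed, one of the variables, say $x$, is among the $\mu$ largest when it exceeds the $\mu$th largest $W$ of the others. With $\Phi$ the standard normal distribution function, this gives $c=\kappa\,\mathrm E[x\mathbf 1_{x>W}]=\kappa\,\mathrm E\,\Phi'(W)$. Inserting the density $\mu\binom{\lambda-1}{\mu}\Phi'\,\Phi^{\lambda-\mu-1}(1-\Phi)^{\mu-1}$ of $W$ yields the integral in [4, Eq. (7)]. The integral is not needed below.

## 3. Performance

Section 3.1 introduces coordinates and two elementary rules for selected averages. Section 3.2 determines the expected step towards the optimum, and Section 3.3 converts it into the progress rate.

### 3.1. Decomposing an offspring

Following Beyer [5] and Rechenberg [14], we split a mutation into a component towards the optimum and a lateral component. With the optimum as origin and $R$ as unit of length, an offspring lies at $(1-sz,\,s\mathbf b)$. We write its evaluation error as $-\sigma_\varepsilon\varepsilon$, so that $X=(z,\mathbf b,\varepsilon)$ is standard normal in $\mathbb R\times\mathbb R^{N-1}\times\mathbb R$. The perceived function value is exactly $R^2(1+Ns^2-2sT)$, where

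$$T=z+\vartheta\varepsilon+\frac s2\left(N-z^2-\|\mathbf b\|^2\right).$$

Selection keeps the $\mu$ offspring with the largest *scores* $T$, and ties have probability zero. The score has mean zero and standard deviation

$$D=\sqrt{1+\vartheta^2+Ns^2/2},\qquad\text{so that}\qquad s/D\le\sqrt{2/N}.\tag{1}$$

We write $\xi\equiv\xi'$ if $\mathrm E[\xi\mid T]=\mathrm E[\xi'\mid T]$. In the following two rules, $\xi$ is square integrable and may involve auxiliary random variables drawn independently for each offspring.

First, a sum of nonnegative terms over the selected offspring is at most the sum over all offspring. Together with $\langle\xi\rangle^2\le\langle\xi^2\rangle$, this gives

$$\mathrm E\langle\xi\rangle\le\kappa\,\mathrm E\xi\quad\text{for }\xi\ge0,\qquad \mathrm E\big[\langle\xi\rangle^2\big]\le\kappa\,\mathrm E\xi^2\quad\text{for real }\xi.\tag{2}$$

Second, let $\xi\equiv0$, where $\xi$ may be a vector. Given all $\lambda$ scores, the selected set is fixed, and the $\lambda$ copies of $\xi$ are independent with mean zero. Cross terms therefore vanish, and

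$$\mathrm E[\langle\xi\rangle\mid\text{scores}]=0,\qquad \mathrm E\|\langle\xi\rangle\|^2=\frac1\mu\,\mathrm E\big\langle\|\xi\|^2\big\rangle\le\frac\kappa\mu\,\mathrm E\|\xi\|^2.\tag{3}$$

The factor $1/\mu$ is Beyer's genetic repair [6].

As an illustration, apply the same reasoning to a score $x+y$, where $x$ and $y$ are independent centered normal variables with variances $1$ and $\theta^2$. Since $\mathrm E[x\mid x+y]=(x+y)/(1+\theta^2)$, we get $\mathrm E\langle x\rangle=c/\sqrt{1+\theta^2}$. This textbook argument [9] proves the result quoted as Theorem 1 in [4]. We now carry it out for the true score $T$.

### 3.2. Computing the expected step

Let $h=\mathrm E[z\mid T]$ and $w=\|\mathbf b\|^2/(N-1)$. The variable $w$ has mean $1$ and variance $2/(N-1)$.

**Lemma 1.** *We have $1-w\equiv sz$ and $\varepsilon w\equiv\vartheta z$. Moreover,*

$$\mathrm E\,(Dh-T/D)^2\le 4/N.\tag{4}$$

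**Proof.** Let $\mathbf v$ be a polynomial vector field orthogonal to $\nabla T=(1-sz,\,-s\mathbf b,\,\vartheta)$. For every smooth $g$ with compact support, integration by parts against the normal density gives

$$\mathrm E\big[(X\cdot\mathbf v-\operatorname{div}\mathbf v)\,g(T)\big]=\mathrm E\big[g'(T)\,\mathbf v\cdot\nabla T\big]=0.$$

Hence $X\cdot\mathbf v\equiv\operatorname{div}\mathbf v$. After division by $N-1$, the fields

$$\big(s\|\mathbf b\|^2,\ (1-sz)\mathbf b,\ 0\big)\qquad\text{and}\qquad\big(0,\ \vartheta\mathbf b,\ s\|\mathbf b\|^2\big)$$

give $w\equiv1-sz$ and $\vartheta w+s\varepsilon w\equiv\vartheta$. The two identities follow. Substituting them, we find

$$T-D^2z=\vartheta(\varepsilon-\vartheta z)+\frac s2\big(N(1-sz)-z^2-(N-1)w\big)\equiv\vartheta\varepsilon(1-w)+\frac s2(w-z^2).$$

As $z$, $w$ and $\varepsilon$ are independent, the last expression has second moment

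$$\frac{2\vartheta^2}{N-1}+\frac{s^2}{4}\Big(\frac2{N-1}+2\Big)=\frac{2\vartheta^2+Ns^2/2}{N-1}\le\frac{4D^2}N.$$

Its conditional expectation given $T$ is $T-D^2h$, and conditioning does not increase second moments. ∎

For $\vartheta=0$, the first identity is a known relation between the moments of the von Mises–Fisher distribution [12]. An approximate version of it can be read off from [4, Eqs. (8) and (9)].

We use the central limit theorem in the following form, proved by Goldstein [10, Theorem 1.1] and independently by Tyurin [16]. *Let $\xi_1,\dots,\xi_N$ be independent and identically distributed with mean $0$ and variance $1$, and let $F$ be the distribution function of $S=N^{-1/2}\sum_j\xi_j$. Then $\int|F-\Phi|\le\mathrm E|\xi_1|^3/\sqrt N$.* For continuous $F$, the integral equals $\mathrm E|S-S'|$, where $S'=\Phi^{-1}(F(S))$ is standard normal.

**Lemma 2.** *The expected step $m=\mathrm E\langle z\rangle$ satisfies $|Dm-c|\le8\kappa/\sqrt N$.*

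**Proof.** By (3), $m=\mathrm E\langle h\rangle$. By (2) and (4), $Dm$ therefore differs from $\mathrm E\langle T\rangle/D$ by at most $2\sqrt{\kappa/N}\le2\kappa/\sqrt N$.

Let $z_0$ be a further independent standard normal variable, and put $S=(N-z_0^2-\|\mathbf b\|^2)/\sqrt{2N}$. This is a normalized sum of $N$ independent copies of $(1-z_0^2)/\sqrt2$. That variable has variance $1$ and fourth moment $15$, hence third absolute moment at most $\sqrt{15}$. The variable $T'=z+\vartheta\varepsilon+s\sqrt{N/2}\,S'$ is centered normal with variance $D^2$, and

$$\mathrm E|T-T'|\le\frac s2\,\mathrm E|z_0^2-z^2|+s\sqrt{N/2}\;\mathrm E|S-S'|\le s+s\sqrt{15/2}\le4s.$$

The average of the $\mu$ largest of $\lambda$ numbers $t_i$ is the maximum of their averages over all sets of $\mu$ indices. It thus changes by at most $\mu^{-1}\sum_i|t_i-t_i'|$ when the $t_i$ are replaced by $t_i'$. Consequently $|\mathrm E\langle T\rangle-cD|\le4\kappa s$. Finally, $4\kappa s/D\le6\kappa/\sqrt N$ by (1). ∎

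The lateral component needs no separate analysis of selection. By symmetry $\mathbf b\equiv0$, so (3) and Lemma 1 give the exact relations

$$\mathrm E\|\langle\mathbf b\rangle\|^2=\frac{N-1}{\mu}\,\mathrm E\langle w\rangle,\qquad \mathrm E\langle w\rangle=1-sm.\tag{5}$$

### 3.3. Obtaining the progress rate

Put

$$a=\frac{Ns^2}{\mu}=\frac{\sigma^{*2}}{\mu N},\qquad\rho=\sqrt{1+a},\qquad G=\frac{\sigma^*(1+a/2)}{\rho D},\qquad L=N(\rho-1).$$

Since $r^2=(1-s\langle z\rangle)^2+s^2\|\langle\mathbf b\rangle\|^2$, Eq. (5) yields

$$\mathrm Er^2=\rho^2-(2+a)sm+s^2\Big(\mathrm E\big[\langle z\rangle^2\big]-\frac{\mathrm E\langle w\rangle}\mu\Big).$$

Taking expectations in the identity $2\rho(r-\rho)=r^2-\rho^2-(r-\rho)^2$, we obtain the exact formula

$$\varphi^*=(Dm)\,G-L-\frac{Ns^2}{2\rho}\,\Delta,\qquad \Delta=\mathrm E\big[\langle z\rangle^2\big]-\frac{\mathrm E\langle w\rangle}\mu-\frac{\mathrm E(r-\rho)^2}{s^2}.\tag{6}$$

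In view of Lemma 2, the first two terms give the law. It remains to bound $\Delta$.

**Lemma 3.** *We have $-13\kappa/\mu\le\Delta\le6\kappa/D^2+\kappa/\mu$.*

**Proof.** By (4), $\mathrm Eh^2\le(1+2/\sqrt N)^2/D^2\le6/D^2$. Also $z-h\equiv0$ and $\mathrm E(z-h)^2\le1$. Rules (2) and (3) now give the upper bound:

$$\Delta\le\mathrm E\big[\langle z\rangle^2\big]=\mathrm E\big[\langle h\rangle^2\big]+\mathrm E\big[\langle z-h\rangle^2\big]\le\frac{6\kappa}{D^2}+\frac\kappa\mu.$$

For the lower bound, let $u=\|\langle\mathbf b\rangle\|-\sqrt{N/\mu}$. The numbers $r$ and $\rho$ are the lengths of the plane vectors $(1-s\langle z\rangle,\,s\|\langle\mathbf b\rangle\|)$ and $(1,\,s\sqrt{N/\mu})$. Hence $(r-\rho)^2\le s^2(\langle z\rangle^2+u^2)$. As $\mathrm E\langle w\rangle\le\kappa$, it follows that $\Delta\ge-\kappa/\mu-\mathrm Eu^2$.

To bound $\mathrm Eu^2$, note first that

$$\mathrm E\big(\|\mathbf b\|-\sqrt N\big)^2\le\frac{\mathrm E(\|\mathbf b\|^2-N)^2}{N}=\frac{2N-1}{N}\le2.$$

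Let $\mathbf b'$ have the direction of $\mathbf b$, and let its length be an independent copy of $\|\mathbf b\|$. The direction of $\mathbf b$ is uniform and independent of $(z,\|\mathbf b\|,\varepsilon)$, so $\mathbf b'$ is standard normal and independent of $T$. Thus $\langle\mathbf b'\rangle$ is distributed as $\mathbf b/\sqrt\mu$. Moreover, $\mathbf b-\mathbf b'\equiv0$ and $\mathrm E\|\mathbf b-\mathbf b'\|^2=2\operatorname{Var}\|\mathbf b\|\le4$. By the triangle inequality and (3),

$$\sqrt{\mathrm Eu^2}\le\sqrt{\mathrm E\|\langle\mathbf b-\mathbf b'\rangle\|^2}+\sqrt{\mathrm E\big(\|\langle\mathbf b'\rangle\|-\sqrt{N/\mu}\big)^2}\le\sqrt{\frac{4\kappa}\mu}+\sqrt{\frac2\mu}\le\sqrt{\frac{12\kappa}\mu}.\qquad∎$$

**Theorem.** *For all $N\ge2$, $1\le\mu<\lambda$, $\sigma^*>0$ and $\sigma_\varepsilon^*\ge0$, the normalized progress rate of the $(\mu/\mu_I,\lambda)$-ES on the noisy sphere is*

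$$\varphi^*=\frac{c_{\mu/\mu,\lambda}\,\sigma^*\left(1+\frac{\sigma^{*2}}{2\mu N}\right)}{\sqrt{1+\frac{\sigma^{*2}}{\mu N}}\ \sqrt{1+\vartheta^2+\frac{\sigma^{*2}}{2N}}}-N\left[\sqrt{1+\frac{\sigma^{*2}}{\mu N}}-1\right]+\delta=cG-L+\delta,\tag{7}$$

*where*

$$|\delta|\le13\,\frac\lambda\mu\left(\frac G{\sqrt N}+\frac LN\right).\tag{8}$$

**Proof.** By (6), $\delta=(Dm-c)G-Ns^2\Delta/(2\rho)$. By Lemma 2, the first term is at most $8\kappa G/\sqrt N$ in absolute value. By Lemma 3, Eq. (1) and $a/(2\rho)\le a/(\rho+1)=L/N$, the second is at most

$$3\kappa\,\frac{\sigma^*}{\rho D}\,\frac sD+13\kappa\,\frac a{2\rho}\le\frac{5\kappa G}{\sqrt N}+\frac{13\kappa L}N$$

in absolute value. ∎

## 4. Discussion

Section 4.1 examines the accuracy guaranteed by the theorem. Sections 4.2 and 4.3 consider the two applications made in [4], namely the sign of the progress rate and the choice of population size.

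### 4.1. Accuracy of the law

Eq. (7) without $\delta$ is precisely [4, Eq. (11)]. Since $G\le\sigma^*$ and $L\le\sigma^{*2}/(2\mu)$, the error for fixed $\mu$, $\lambda$ and $\sigma^*$ is $O(N^{-1/2})$ at every noise strength. This is the asymptotic exactness asserted in [4].

The bound also allows the parameters to vary with $N$. It says that (7) becomes exact if $c$ is changed by at most $13\kappa/\sqrt N$ and $L$ by a fraction of at most $13\kappa/N$. Both quantities tend to zero if $\lambda/\mu=o(\sqrt N)$, whatever the mutation strength, noise strength and population size.

This uniformity matters, because the law differs substantially from its infinite-dimensional limit only when the parameters grow with $N$. For example, let $\sigma^*=\sqrt N$, $\mu=\lceil\sqrt N\rceil$, $\lambda=2\mu$ and $\vartheta=0$. Then $G$ and $L$ are of order $\sqrt N$, while $\delta=O(1)$. The gain term $c\sigma^*$ of the limit law in [3] is too large by a factor tending to $\sqrt{3/2}$.

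The constant $13$ has not been optimized. It is too large to account for the close agreement with experiments that is reported in [4] for $N=40$ and $N=400$.

### 4.2. Conditions for positive progress

By the theorem, the progress rate is positive if

$$\Big(1+\frac{13\kappa}N\Big)\frac LG<c-\frac{13\kappa}{\sqrt N},$$

and it is negative if

$$\Big(1-\frac{13\kappa}N\Big)\frac LG>c+\frac{13\kappa}{\sqrt N}.$$

If $\sigma^*\to0$ with $\sigma_\varepsilon^*>0$ fixed, then $L/G\to\sigma_\varepsilon^*/(2\mu)$. For fixed $\mu$ and $\lambda$, the noise strength at which very small mutations cease to make progress is therefore $\sigma_\varepsilon^*=2\mu c\,(1+O(N^{-1/2}))$. This corresponds to the distance

$$R=\sqrt{\frac{N\sigma_\varepsilon}{4\mu c}}\,\big(1+O(N^{-1/2})\big),$$

which is the residual location error of [4]. Our statement concerns the sign of the expected progress in one generation. It makes no claim about a stationary distribution.

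### 4.3. Bounding the efficiency

The efficiency of the strategy is $\eta=\sup_{\sigma^*}\varphi^*/\lambda$. Arnold and Beyer found by numerical optimization of their law that $\eta$ peaks at a finite population size. The estimates above show directly that very large populations are inefficient.

Since $r\ge1-s\langle z\rangle$, we have $\varphi^*\le\sigma^*m=\sigma^*\,\mathrm E\langle h\rangle$. Using (2), $\mathrm Eh^2\le6/D^2$ and (1), we obtain

$$\varphi^*\le\frac{\sigma^*\sqrt{6\kappa}}D\le\sqrt{12\kappa N},\qquad\text{and hence}\qquad\eta\le\sqrt{\frac{12N}{\mu\lambda}}.$$

For fixed $N\ge2$, the efficiency thus tends to zero as $\lambda\to\infty$, uniformly in $\mu$ and in the noise strength. If any pair $(\mu,\lambda)$ has positive efficiency at a given noise strength, then the largest efficiency is attained at a finite population size. The numerical values of the optimal parameters in [4] are not addressed here.

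## 5. Conclusion

The progress rate law of Arnold and Beyer has been proved for the actual strategy in every dimension $N\ge2$, with an explicit error bound that is informative when $\lambda/\mu$ is small compared with $\sqrt N$. The main step is Lemma 1, which concerns one offspring and involves no ranking. It takes the place of both order statistics computations in [4], while Lemmas 2 and 3 bound the errors that were assumed negligible there. The same estimates show that efficiency vanishes for very large populations in any fixed dimension $N\ge2$.

The vector fields in Lemma 1 use the symmetry of the sphere. Whether suitable fields give an equally short analysis of other quadratic functions is a question for further work.
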